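# Large Margin Deep Neural Networks Generalize Below Their VC Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a logarithmic factor, how many training samples a non-linear classifier saves by having a large margin in the input space. The data are a mixture of $K$ components, each the image of a Gaussian vector under a $\sigma$-Lipschitz map. We prove that in every class of VC dimension $v$, a margin $\gamma\ge2\sigma$ on the training set guarantees error at most $\epsilon$ once there are $\tilde O\big((K+v\sigma^2/\gamma^2)/\epsilon\big)$ samples. The margin therefore divides the VC dimension by $(\gamma/\sigma)^2$, and we show that in general no learning algorithm can save more. The result covers deep neural networks with arbitrary real weights and needs no bound on their norms or Lipschitz constant. On $k$-dimensional Gaussian mixtures, the covering number bound of Sokolić, Giryes, Sapiro and Rodrigues grows exponentially with $k$, whereas our capacity term decreases like $1/k$. The proof rests on a new Gaussian concentration inequality that holds simultaneously for all sets of a VC class.

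## I. Introduction

The classification margin of a training sample is its distance to the decision boundary. For linear classifiers, a large margin allows learning from far fewer samples than there are parameters [2]. Deep neural networks (DNNs) usually have more parameters than training samples, so it is natural to ask what the margin is worth to them.

Most bounds on the generalization error (GE) of DNNs do not address this question. Bounds based on the VC dimension [3], [4] allow arbitrary weights, but they ignore the margin and are vacuous when the sample size is below the VC dimension. Norm-based bounds [5], [6] use a margin at the network output, divided by norms of the weight matrices. The bounds in [7], [8] use the stability of all the hidden layers. These quantities depend on the parametrization and are not determined by the decision regions.

Sokolić, Giryes, Sapiro and Rodrigues [1] proposed to use the margin in the input space instead. They bounded it from below through the network's Jacobian matrix near the training samples, and deduced a GE bound from the robustness framework of [9]. Input margins have since been used as training objectives [10] and as empirical predictors of the GE [11]. However, the bound in [1] requires as many samples as there are balls of radius $\gamma/2$ in a cover of the data. This number is exponential in the intrinsic dimension.

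Concentration of measure suggests that high dimension should help. A *fixed* classifier that has a large margin on typical Gaussian samples must have a very small error [12], [13]. The difficulty is that a trained classifier is selected for its margin on the very samples where the margin is measured. We show that the cost of this selection is governed by the VC dimension alone.

### A. Contributions

Let $t=\gamma/\sigma$ be the margin in units of the spread of a data component.

- We prove a Gaussian infimum-convolution inequality that is uniform over a class of functions (Theorem 1). It yields a concentration inequality that is uniform over any VC class and does not depend on the ambient dimension (Theorem 2).
- We deduce a GE bound with capacity term $\tilde O(v/(t^2m))$ for $m$ samples (Theorem 3). For DNNs it can be stated through the local Jacobian condition of [1], with no restriction on the weights (Corollary 2).
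- On a single component, the error decreases exponentially with the number of samples until it reaches $e^{-ct^2}$ (Theorem 4).
- The term $v/(t^2m)$ is optimal up to the logarithm, even among all learning algorithms (Theorem 5).

The closest earlier work is the law of robustness of Bubeck and Sellke [14], which followed a conjecture in [15]. It gains a factor of the dimension for classes of *globally Lipschitz* functions that are finite or have a small cover in the uniform norm. For networks, that cover comes from a bound on the weights. Their data assumption, a mixture of concentrated measures, is somewhat weaker than ours. Shmalo [16] removed the weight bound for Lipschitz two-layer networks with piecewise linear activations. Von Berg et al. [17] use the expected input margin for finite classes, and pass to a normalized output margin for infinite ones. Our bound uses only the training margins, and it holds for every VC class.

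For one function, Theorem 1 reduces to inequalities of Maurey, Talagrand, and Bobkov and Götze [18]–[20]. Its version for a finite class, with the logarithm of the cardinality as the cost, then follows from a union bound. Gao [21] combined such transport inequalities with covering arguments for Lipschitz or smooth losses. Section III explains why these arguments do not reach VC classes.

Our proof borrows the differentiation of an exponential moment from the theory of hypercontractivity [22]. It applies this along the Gaussian observation process familiar from stochastic localization [23]. The new step is that the cost of selecting the function is bounded by the Wills functional of a set of smoothed gradients. The Gaussian form of that functional is due to Vitale [24], and our Lemma 1 is a simple case of estimates of Mourtada [25].

### B. Paper organization

Section II describes the data and the classifiers. Section III contains the concentration inequalities, and Section IV the GE bounds. Lower bounds are given in Section V, further consequences in Section VI, and conclusions in Section VII. The longer proofs are in the Appendix.

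### C. Notation

Vectors are boldface, $\|\cdot\|$ is the Euclidean norm, and $(a)_+=\max(a,0)$. The standard Gaussian measure is $\mu$. The distance from a point to the empty set is $\infty$. Logarithms are natural. The letters $C$ and $c$ denote positive universal constants that may change from line to line.

## II. Problem Statement

### A. The Classification Problem and Its Margin

A sample $s=(\mathbf x,y)$ consists of an input in $\mathbb R^N$ and a label in a finite set $\mathcal Y$. The training samples $s_1,\dots,s_m$ are independent with distribution $P$. The expected error of a classifier $g$ is $\ell_{\exp}(g)=P(g(\mathbf x)\ne y)$. It equals the GE when $g$ makes no training errors.

**Definition 1 (Margin and margin loss).** The classification margin of $s_i=(\mathbf x_i,y_i)$ and the margin loss at scale $\gamma>0$ are

$$
\gamma_g(s_i)=\inf\{\|\mathbf x-\mathbf x_i\|:g(\mathbf x)\ne y_i\},
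\qquad
\ell_\gamma(g)=\frac1m\sum_{i=1}^m\Big(1-\frac{\gamma_g(s_i)^2}{\gamma^2}\Big)_+ .
$$

The margin loss is at most the fraction of training samples whose margin is below $\gamma$.

### B. The Data Model

**Definition 2.** $P$ is a *$(K,\sigma)$-mixture* if there are probabilities $\pi_j$, labels $y^{(j)}$ and $\sigma$-Lipschitz maps $T_j:\mathbb R^k\to\mathbb R^N$, $j=1,\dots,K$, such that a sample has the form

$$
(T_j(\mathbf u),y^{(j)}),\qquad j\sim\pi,\quad \mathbf u\sim\mu\ \text{ independently}.
$$

The learner need not know the maps or which component produced each sample. Components with different labels may overlap, so label noise is allowed. Examples of components are:

- A Gaussian with covariance at most $\sigma^2\mathbf I$. If it has unit energy spread evenly over $k$ directions, then $\sigma=1/\sqrt k$.
- A manifold patch, obtained by applying a $\Lambda$-Lipschitz chart to the uniform distribution on a $k$-dimensional cube of unit diameter. Here $\sigma=\Lambda/\sqrt{2\pi k}$.
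- Any $\sigma^{-2}$-strongly log-concave distribution, by Caffarelli's contraction theorem [26].
- The output of a Lipschitz generative network, as in [13].

### C. The Classifiers

Let $\mathcal G$ be any family of Borel maps $\mathbb R^N\to\mathcal Y$. Let $v\ge1$ bound the VC dimension of its error sets $\{(\mathbf x,y):g(\mathbf x)\neq y\}$. For two classes, this is the usual VC dimension of $\mathcal G$.

The main example is $g(\mathbf x)=\arg\max_y(f(\mathbf x))_y$, where $f$ is a DNN with a fixed architecture and arbitrary real weights. For two classes, a ReLU network with $W$ parameters and $L$ layers has $v\le CWL\log W$ [3]. A sigmoid network with $W$ parameters and $U$ units has $v\le CW^2U^2$ [4].

## III. The Geometrical Properties of VC Classes in Gaussian Space

A Gaussian vector lies at distance $t$ or more from a fixed set of measure $1/2$ with probability at most $e^{-t^2/2}$. We need a similar statement when the set is chosen from a VC class after the vector has been seen.

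The usual tools do not provide it. A cover of the class in $L^2(\mu)$ says nothing about distances, because a set of tiny measure can change them completely. The neighbourhoods of the sets need not form a class of small VC dimension [27]. Symmetrization needs a second sample of size about $e^{t^2/2}$ to detect such rare events, and the growth function on that sample cancels the gain.

We therefore move gradually from a fresh sample to the training sample. At each instant, only an $L^2$ cover is needed.

Fix $b\in[0,1]$. For a bounded Borel function $F:\mathbb R^M\to\mathbb R$, a number $\tau\in(0,1]$ and $\boldsymbol\xi\sim\mu$, define

$$
F_\tau(\mathbf w)=\frac1b\log\mathbb E\,e^{bF(\mathbf w+\sqrt\tau\boldsymbol\xi)},
\qquad
F^*(\mathbf u)=\sup_{\mathbf z}\Big\{F(\mathbf z)-\frac{e^{-b}}2\|\mathbf z-\mathbf u\|^2\Big\}.
$$

For $b=0$ the first expression means $\mathbb EF(\mathbf w+\sqrt\tau\boldsymbol\xi)$. In that case, if $F$ is a loss, $F_1(\mathbf 0)$ is its expectation and $F^*(\mathbf u)$ is its value under a penalized adversarial perturbation of $\mathbf u$. Positive $b$ is used only for Theorem 4.

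The *Wills functional* of a finite set $\mathcal A\subset\mathbb R^M$ is

$$
\operatorname{Wills}(\mathcal A)=\mathbb E\max_{\mathbf a\in\mathcal A}\exp\big(\langle\mathbf a,\boldsymbol\xi\rangle-\tfrac12\|\mathbf a\|^2\big).
$$

**Theorem 1.** *Let $\mathcal F$ be a finite family of bounded Borel functions on $\mathbb R^M$. For $\theta\in(0,1)$ put $\tau=\theta e^{b(1-\theta)}$ and*

$$
\mathcal A(\theta,\mathbf w)=\Big\{-\frac{(1-b\theta)\sqrt\tau}{\theta}\,\nabla F_\tau(\mathbf w):F\in\mathcal F\Big\}.
$$

*Suppose that $\log\operatorname{Wills}(\mathcal A(\theta,\mathbf w))\le H(\theta)$ for all $\theta$ and $\mathbf w$, where $H$ is integrable. Then, for $\mathbf u\sim\mu$,*

$$
\log\mathbb E\exp\max_{F\in\mathcal F}\big[F_1(\mathbf 0)-F^*(\mathbf u)\big]\le\int_0^1H(\theta)\,d\theta. \tag{1}
$$

*Proof:* See Appendix A.

The function $F^*$ is sensitive to changes of $F$ on null sets. The sets $\mathcal A(\theta,\mathbf w)$, in contrast, involve only Gaussian averages of $F$. Their Wills functional can be bounded by a covering argument.

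**Lemma 1.** *Let $q\ge1$. Suppose that, for every $\rho>0$, the finite set $\mathcal A$ can be covered by $(1+R/\rho)^q$ balls of radius $\rho$. Then*

$$
\log\operatorname{Wills}(\mathcal A)\le Cq\log(e+R/\sqrt q).
$$

*Proof:* See Appendix B.

Combining these two results gives the uniform concentration inequality.

**Theorem 2.** *Let $\mathcal E$ be a family of measurable subsets of a space $\Omega$, with VC dimension at most $v$, where $v\geq1$. Let $S_1,\dots,S_m:\mathbb R^k\to\Omega$ be measurable, and write $E_i=S_i^{-1}(E)$. Fix $\lambda>0$ and $b\in[0,1]$, and put*

$$
\varphi(p)=\frac1b\log\big(1+(e^{b\lambda}-1)p\big),\qquad\text{with }\varphi(p)=\lambda p\text{ if }b=0.
$$

*Let $\mathbf u_1,\dots,\mathbf u_m\sim\mu$ be independent. With probability at least $1-\delta$, every $E\in\mathcal E$ satisfies*

$$
\sum_{i=1}^m\varphi(\mu(E_i))\le\sum_{i=1}^m\Big(\lambda-\frac{e^{-b}}2\operatorname{dist}(\mathbf u_i,E_i)^2\Big)_+
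+Cv\Big(b\lambda+\log\big(e+\lambda\sqrt{m/v}\big)\Big)+\log\frac1\delta. \tag{2}
$$

*Proof:* See Appendix C.

For example, take $m=1$, $b=0$, and $\lambda$ a large multiple of $v\log(2v)$. Then (2) says that a typical Gaussian vector is within distance $C\sqrt{v\log(2v)}$ of *every* set in the class that has measure at least $1/2$, in any dimension.

## IV. Generalization Error of a Large Margin Classifier

We now apply Theorem 2 to the error sets of the classifiers.

**Theorem 3.** *Let $P$ be a $(K,\sigma)$-mixture. Fix $\gamma>0$ and $\delta\in(0,1)$, and set*

$$
t=\frac\gamma\sigma,\qquad
\Delta=C\,\frac{v\log\big(e+t^2\sqrt{m/v}\big)+\log(3/\delta)}{t^2m},\qquad
\Gamma=\frac{K\log2+\log(3/\delta)}m .
$$

*With probability at least $1-\delta$, every $g\in\mathcal G$ satisfies both*

$$
\ell_{\exp}(g)\le\ell_\gamma(g)+\Delta+\sqrt{\Gamma/2} \tag{3}
$$

*and*

$$
\ell_{\exp}(g)\le2\big(\ell_\gamma(g)+\Delta+\Gamma\big). \tag{4}
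$$

*Proof:* See Appendix D.

**Corollary 1.** *Let $t\ge2$ and $\epsilon\in(0,1)$. If*

$$
m\ge\frac C\epsilon\Big(K+\log\frac3\delta+\frac v{t^2}\log\frac t\epsilon\Big), \tag{5}
$$

*then with probability at least $1-\delta$ every $g\in\mathcal G$ satisfies $\ell_{\exp}(g)\le2\ell_\gamma(g)+\epsilon$.*

*Proof:* Put $a=t^2m/v$. The part of $\Delta$ that involves $v$ is $C\log(e+t\sqrt a)/a$, which decreases in $a$. At $a=C_1\epsilon^{-1}\log(t/\epsilon)$ we have $t\sqrt a\le\sqrt{C_1}(t/\epsilon)^2$. Hence, for $C_1\ge2$,

$$
a\ge\frac{C_1}\epsilon\log\frac t\epsilon
\quad\Longrightarrow\quad
\frac{\log(e+t\sqrt a)}a\le C\,\frac{\log C_1}{C_1}\,\epsilon. \tag{6}
$$

A large enough constant in (5) therefore gives $2(\Delta+\Gamma)\le\epsilon$. ∎

For a DNN, the margin can be bounded through the Jacobian matrix $\mathbf J$, as in [1, Theorem 4]. Define the score and the local Jacobian norm by

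$$
o(s_i)=\min_{y\ne y_i}\frac{(f(\mathbf x_i))_{y_i}-(f(\mathbf x_i))_y}{\sqrt2},
\qquad
J_i=\operatorname*{ess\,sup}_{\|\mathbf x-\mathbf x_i\|<\gamma}\|\mathbf J(\mathbf x)\|_2 .
$$

**Corollary 2.** *Consider two classes and a ReLU architecture with $W$ parameters and $L$ layers. Let $P$ be a $(K,1/\sqrt k)$-mixture, let $\gamma\ge2/\sqrt k$, and suppose that*

$$
m\ge\frac C\epsilon\Big(K+\log\frac3\delta+\frac{WL\log W}{k\gamma^2}\log\frac{k\gamma^2}\epsilon\Big).
$$

*With probability at least $1-\delta$, every choice of real weights satisfies*

$$
\ell_{\exp}(g)\le\frac2m\,\#\{i:o(s_i)\le\gamma J_i\}+\epsilon .
$$

*Proof:* The network is $J_i$-Lipschitz on the ball of radius $\gamma$ about $\mathbf x_i$. If $o(s_i)>\gamma J_i$, the score stays positive on this ball, so $\gamma_g(s_i)\ge\gamma$. Apply Corollary 1 with $v=CWL\log W$. ∎

**Remark 1.** For a mixture of $K$ Gaussians of rank $k$ with evenly spread unit energy, the bound in [1] needs about $K(C/\gamma)^k$ samples. The VC bound needs about $WL$. Corollary 2 needs about $K+WL/(k\gamma^2)$, up to logarithms. It thus applies to networks with many more parameters than samples once $k\gamma^2$ is much larger than $L$. The bound in [1] does not depend on the network size, so it remains the better one for exponentially large networks.

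The rate $1/m$ in Theorem 3 is forced by components of small probability. Within one component the decay is much faster.

**Theorem 4.** *Let $t=\gamma/\sigma\ge2$. Draw $n$ independent samples from one component of a $(K,\sigma)$-mixture, where*

$$
n\ge C\,\frac{v\log t+\log(1/\delta)}{t^2}.
$$

*With probability at least $1-\delta$, every $g\in\mathcal G$ that has margin at least $\gamma$ on at least half of these samples has error at most*

$$
\exp\big(-c\,t^2\min\{1,n/v\}\big)
$$

*on that component.*

*Proof:* See Appendix E.

## V. Tightness of the Bounds

The first part of the next theorem shows that no learning algorithm improves on the term $v/(\epsilon t^2)$ in (5). The other two parts show that, below this sample size, large margins can occur in ordinary networks that do not generalize at all.

**Theorem 5.** *Let $t=\gamma/\sigma\ge2$.*

1. *Let $v\ge8t^2$ be an integer and let $0<\epsilon\le1/6$. There is a class $\mathcal G$ of VC dimension at most $v$ with the following property. For every learning algorithm and every $m\le v/(96\epsilon t^2)$, there is a $(3,\sigma)$-mixture on which some $g\in\mathcal G$ has margin at least $\gamma$ almost surely, while the expected error of the algorithm exceeds $\epsilon$.*

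*Now let $\mathbf x\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I_N)$, and let $y=\pm1$ be an independent fair label, so that every classifier has error $1/2$.*

2. *If $m\le N/(4t^2)$, then with probability at least $1-e^{-N/32}$ a single linear unit has margin at least $\gamma$ on all the training samples.*
3. *If $N\ge C\log(2m)$, then with probability at least $1/2$ a network with $m$ hidden ReLUs has margin at least $\sigma\sqrt N/3$ on all the training samples.*

*Proof:* See Appendix F.

Part 3 uses a construction from [15]. It has $W=O(mN)$ and normalized margin $\sqrt N/3$. Hence Corollary 2 is tight up to logarithms at fixed depth, also when $W$ is much larger than the input dimension.

## VI. Discussion

### A. Beyond the Lipschitz Constant

The law of robustness [14]–[16] uses the Lipschitz constant as a proxy for robustness. Corollary 1 gives a law for the distance to the decision boundary itself.

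Suppose that label noise forces every classifier to have error above $\eta$, that $t\ge2$, and that $m\ge C(K+\log(3/\delta))/\eta$. Apply Corollary 1 with $\epsilon=\eta/2$. If

$$
v\le\frac{c\,\eta\,m\,t^2}{\log(t/\eta)},
$$

then with probability at least $1-\delta$ no classifier in $\mathcal G$ has margin $\gamma$ on a fraction $1-\eta/4$ of the training samples.

For $\sigma=1/\sqrt N$ and constant $\gamma$ and $\eta$, robustly fitting noisy labels thus requires VC dimension $\Omega(mN/\log N)$. This holds for any architecture and any weights, including discontinuous classifiers.

### B. Beyond the Euclidean Metric

The proofs of Theorems 3 and 4 use the margin only through the inequality $\operatorname{dist}(\mathbf u_i,E_i)\ge\gamma_g(s_i)/\sigma$. A segment of length $r$ in the latent space is mapped to a curve of length at most $\sigma r$ inside the component. Both theorems therefore hold for the *geodesic* margin, a variant suggested in [1]. Here it is the infimum of the lengths of curves within the component from $\mathbf x_i$ to a misclassified point.

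Adversarial examples off the data manifold do not affect this margin. This agrees with the finding in [11] that margins measured along the data predict generalization better than ambient ones.

If the margin is measured directly in the latent space, the theorems hold with $\sigma=1$ for arbitrary Borel maps $T_j$, and hence for every data distribution.

### C. Beyond Neural Networks

Large margin halfspaces can be learned from a number of samples that does not depend on the dimension. Alon, Hanneke, Holzman and Moran [28] asked whether their values inside the margin can be filled in so that the resulting class has a VC dimension with the same property. Lower bounds are known for the sign-rank [29] and the Littlestone dimension [30] of such completions. We know of no earlier lower bound on their VC dimension that grows with $N$. Theorem 2 gives a nearly linear one.

**Corollary 3.** *Let $\mathcal G$ be a class of $\pm1$-valued functions on the unit sphere of $\mathbb R^N$, $N\ge2$. Suppose that, for every unit vector $\mathbf w$ and every finite set of points with $|\langle\mathbf w,\mathbf x\rangle|\ge1/2$, some $g\in\mathcal G$ agrees with $\operatorname{sign}\langle\mathbf w,\mathbf x\rangle$ on that set. Then $\mathcal G$ has VC dimension at least $cN/\log N$.*

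*Proof:* See Appendix G.

## VII. Conclusion

On mixtures of Lipschitz images of Gaussians, a training margin $\gamma$ reduces the effective capacity of any VC class from $v$ to about $v\sigma^2/\gamma^2$, and this reduction is optimal up to a logarithm. The local Jacobian condition of [1] therefore guarantees generalization without an exponential number of samples and without any constraint on the weights.

The gain requires a margin larger than the spread $\sigma$ of the components. We have not tested whether trained networks meet this condition on natural data. We also leave open whether the logarithm in (5) can be removed, and whether a logarithmic Sobolev inequality for the components would suffice.

## Appendix

### A. Proof of Theorem 1

Let $B>0$ bound $|F|$ for all $F\in\mathcal F$. Then $|F_\tau|\le B$ and $|F^*|\le B$. Each $F^*$ is lower semicontinuous, and hence Borel. The heat equation gives

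$$
\partial_\tau F_\tau=\tfrac12\nabla^2F_\tau+\tfrac b2\|\nabla F_\tau\|^2, \tag{7}
$$

where $\nabla^2$ is the Laplacian. When $\tau$ is bounded away from zero, all derivatives of $F_\tau$ are bounded. This justifies the differentiations under the expectation below.

For each $\mathbf u$, let $F^{\mathbf u}$ be the first function in $\mathcal F$ that attains the maximum in (1). Put

$$
U(\tau,\mathbf w;\mathbf u)=F^{\mathbf u}_\tau(\mathbf w)-(F^{\mathbf u})^*(\mathbf u).
$$

All spatial derivatives are taken in $\mathbf w$. We never differentiate in $\mathbf u$.

*Step 1: The interpolation.* Let $\mathbf u,\mathbf n\sim\mu$ be independent, and set

$$
\mathbf w=(1-\tau)\mathbf u+\sqrt{\tau(1-\tau)}\,\mathbf n,
\qquad
\boldsymbol\xi=\frac{\mathbf u-\mathbf w}{\sqrt\tau}=\sqrt\tau\,\mathbf u-\sqrt{1-\tau}\,\mathbf n .
$$

The vector $\boldsymbol\xi$ is standard Gaussian. It is uncorrelated with $\mathbf w$, and hence independent of it. Moreover,

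$$
\frac{d\mathbf w}{d\tau}=-\frac{\boldsymbol\xi}{\sqrt\tau}-\frac{\mathbf n}{2\sqrt{\tau(1-\tau)}} .
$$

Let $\psi(\tau,\mathbf w;\mathbf u)$ have bounded derivatives in $(\tau,\mathbf w)$. Gaussian integration by parts in $\mathbf n$, with $\mathbf u$ fixed, gives $\mathbb E\langle\nabla\psi,\mathbf n\rangle=\sqrt{\tau(1-\tau)}\,\mathbb E\nabla^2\psi$. Therefore, for $0<\tau<1$,

$$
\frac d{d\tau}\mathbb E\psi=\mathbb E\Big[\partial_\tau\psi-\tfrac12\nabla^2\psi-\tau^{-1/2}\langle\nabla\psi,\boldsymbol\xi\rangle\Big]. \tag{8}
$$

*Step 2: The derivative.* For $(\theta,\tau)\in(0,1]^2$ define

$$
\Psi(\theta,\tau)=\theta\log\mathbb E\,e^{U/\theta}.
$$

Let $Q$ be the probability measure with density $e^{U/\theta}/\mathbb Ee^{U/\theta}$ with respect to the law of $(\mathbf u,\mathbf n)$. Let $\mathrm{KL}$ be its relative entropy with respect to that law. Direct differentiation gives

$$
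\partial_\theta\Psi=\log\mathbb Ee^{U/\theta}-\mathbb E_Q[U/\theta]=-\mathrm{KL}.
$$

For $\psi=e^{U/\theta}$, equation (7) gives

$$
\partial_\tau\psi-\tfrac12\nabla^2\psi=-\frac{1-b\theta}{2\theta^2}\|\nabla U\|^2\,\psi .
$$

By (8),

$$
\partial_\tau\Psi=-\mathbb E_Q\Big[\frac{1-b\theta}{2\theta}\|\nabla U\|^2+\tau^{-1/2}\langle\nabla U,\boldsymbol\xi\rangle\Big].
$$

Now follow the curve $\tau(\theta)=\theta e^{b(1-\theta)}$. It increases from $0$ to $1$ and satisfies $\tau'=\tau(1-b\theta)/\theta$. With

$$
\mathbf a=-\frac{(1-b\theta)\sqrt\tau}\theta\,\nabla U\in\mathcal A(\theta,\mathbf w),
$$

the chain rule gives

$$
\frac d{d\theta}\Psi(\theta,\tau(\theta))=\mathbb E_Q\big[\langle\mathbf a,\boldsymbol\xi\rangle-\tfrac12\|\mathbf a\|^2\big]-\mathrm{KL}.
$$

Jensen's inequality gives $\mathbb E_QY-\mathrm{KL}\le\log\mathbb Ee^Y$ for every integrable $Y$. Consequently,

$$
\frac d{d\theta}\Psi(\theta,\tau(\theta))
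\le\log\mathbb E\max_{\mathbf a'\in\mathcal A(\theta,\mathbf w)}e^{\langle\mathbf a',\boldsymbol\xi\rangle-\|\mathbf a'\|^2/2}
\le H(\theta). \tag{9}
$$

The last inequality conditions on $\mathbf w$ and uses its independence from $\boldsymbol\xi$.

*Step 3: The endpoints.* At $\theta=\tau=1$ we have $\mathbf w=\mathbf 0$, so $\Psi(1,1)$ is the left side of (1). By dominated convergence, $\Psi$ is continuous there. In view of (9), it remains to show that

$$
\limsup_{\theta\to0}\Psi(\theta,\tau(\theta))\le0. \tag{10}
$$

Fix $r\in(0,1)$. Since the functions are bounded, as $\tau\to0$ we have

$$
F_\tau(\mathbf w)\le\sup_{\|\mathbf z-\mathbf w\|\le r}F(\mathbf z)+o(1),
$$

uniformly in $\mathbf w$ and $F$. Put $\kappa=e^{-b}$, $\rho=\|\mathbf u-\mathbf w\|$ and $D=2\sqrt{B/\kappa}$. The definition of $F^*$ and the bound $U\le2B=\kappa D^2/2$ imply

$$
U\le\frac\kappa2\big(\min\{\rho,D\}+r\big)^2+o(1)
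\le(1-r)\frac{\kappa\rho^2}2+r(2B+D+1)+o(1).
$$

Here $\kappa\rho^2/\theta=e^{-b\theta}\|\boldsymbol\xi\|^2\le\|\boldsymbol\xi\|^2$, and $\mathbb Ee^{(1-r)\|\boldsymbol\xi\|^2/2}=r^{-M/2}$. Thus

$$
\Psi(\theta,\tau(\theta))\le r(2B+D+1)+o(1)+\frac{\theta M}2\log\frac1r .
$$

Letting first $\theta\to0$ and then $r\to0$ proves (10). ∎

### B. Proof of Lemma 1

Partition $\mathcal A$ into at most $(1+R/\sqrt q)^q$ parts of diameter at most $2\sqrt q$. The Wills functional of $\mathcal A$ is at most the sum of those of the parts.

Take a part $\mathcal A_0$ and a point $\mathbf a_0\in\mathcal A_0$. We have the identity

$$
\langle\mathbf a,\boldsymbol\xi\rangle-\tfrac12\|\mathbf a\|^2
=\big(\langle\mathbf a_0,\boldsymbol\xi\rangle-\tfrac12\|\mathbf a_0\|^2\big)
+\langle\mathbf a-\mathbf a_0,\boldsymbol\xi-\mathbf a_0\rangle-\tfrac12\|\mathbf a-\mathbf a_0\|^2 .
$$

The exponential of the first bracket shifts the Gaussian mean to $\mathbf a_0$. Hence

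$$
\operatorname{Wills}(\mathcal A_0)=\operatorname{Wills}(\mathcal A_0-\mathbf a_0)\le\mathbb Ee^{Y},
\qquad Y=\max_{\mathbf a\in\mathcal A_0}\langle\mathbf a-\mathbf a_0,\boldsymbol\xi\rangle .
$$

The variable $Y$ is a $2\sqrt q$-Lipschitz function of $\boldsymbol\xi$, so Gaussian concentration [31, Theorem 5.5] gives $\log\mathbb Ee^Y\le\mathbb EY+2q$. Dudley's entropy integral [32, Section 8.1] gives

$$
\mathbb EY\le C\int_0^{2\sqrt q}\sqrt{q\log(1+R/\rho)}\,d\rho\le Cq\sqrt{\log(e+R/\sqrt q)} .
$$

Adding the logarithm of the number of parts completes the proof. ∎

### C. Proof of Theorem 2

We use Dudley's covering bound [32, Theorem 8.3.18]. For every probability measure $\nu$ and every $\rho>0$, the indicators of the sets in $\mathcal E$ have a $\rho$-net in $L^2(\nu)$ of size at most $(1+2/\rho)^{C_0v}$, where $C_0\ge1$ is universal.

First let $\mathcal E$ be finite. To each $E\in\mathcal E$ associate the function

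$$
F(\mathbf z_1,\dots,\mathbf z_m)=\lambda\sum_{i=1}^m\mathbf 1_{E_i}(\mathbf z_i)
$$

on $\mathbb R^{mk}$. Both transforms split over the $m$ blocks:

$$
F^*(\mathbf u)=\sum_i\Big(\lambda-\frac{e^{-b}}2\operatorname{dist}(\mathbf u_i,E_i)^2\Big)_+,
\qquad
F_\tau(\mathbf w)=\sum_i\varphi(p_i),
$$

where $p_i=\mathbb E\mathbf 1_{E_i}(\mathbf w_i+\sqrt\tau\boldsymbol\xi_i)$. Differentiating the Gaussian density gives $\nabla_{\mathbf w_i}p_i=\mathbf q_i/\sqrt\tau$, where

$$
\mathbf q_i=\mathbb E\big[\boldsymbol\xi_i\mathbf 1_{E_i}(\mathbf w_i+\sqrt\tau\boldsymbol\xi_i)\big].
$$

So the element $\mathbf a_E$ of $\mathcal A(\theta,\mathbf w)$ has blocks $-(1-b\theta)\theta^{-1}\varphi'(p_i)\mathbf q_i$.

Take a second set $\tilde E\in\mathcal E$, and let $d_i^2$ be the probability that $\mathbf w_i+\sqrt\tau\boldsymbol\xi_i\in E_i\triangle\tilde E_i$. The coordinates of $\boldsymbol\xi_i$ are orthonormal in $L^2$, so Bessel's inequality gives $\|\mathbf q_i\|\le1$ and $\|\mathbf q_i-\tilde{\mathbf q}_i\|\le d_i$. Also $|p_i-\tilde p_i|\le d_i$. On $[0,1]$ we have

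$$
0\le\varphi'\le\lambda e^{b\lambda},\qquad|\varphi''|\le\lambda e^{2b\lambda}.
$$

It follows that

$$
\|\mathbf a_E-\mathbf a_{\tilde E}\|
\le\frac{2\lambda e^{2b\lambda}}\theta\Big(\sum_id_i^2\Big)^{1/2}
=\frac{2\lambda e^{2b\lambda}\sqrt m}\theta\,\|\mathbf 1_E-\mathbf 1_{\tilde E}\|_{L^2(\nu)},
$$

where $\nu$ is the average over $i$ of the laws of $S_i(\mathbf w_i+\sqrt\tau\boldsymbol\xi_i)$.

The measure $\nu$ depends on $\theta$ and $\mathbf w$, but the covering bound does not. Lemma 1 therefore applies with $q=C_0v$ and $R=4\lambda e^{2b\lambda}\sqrt m/\theta$. We may take

$$
H(\theta)=Cv\Big(b\lambda+\log\big(e+\lambda\sqrt{m/v}\big)+\log\frac1\theta\Big).
$$

Write $D_E(\mathbf u)=F_1(\mathbf 0)-F^*(\mathbf u)$. Since $\int_0^1\log(1/\theta)\,d\theta=1$, Theorem 1 gives

$$
\log\mathbb E\exp\sup_{E\in\mathcal E}D_E(\mathbf u)\le Cv\Big(b\lambda+\log\big(e+\lambda\sqrt{m/v}\big)\Big). \tag{11}
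$$

Now let $\mathcal E$ be arbitrary. Each $D_E$ is continuous. For every rational $r$, the set $\{\sup_ED_E>r\}$ is the union of the open sets $\{D_E>r\}$, and by the Lindelöf property countably many of them suffice. The supremum over $\mathcal E$ thus equals the supremum over a countable subfamily at every point. In particular it is measurable, and (11) extends to $\mathcal E$ by monotone convergence.

Markov's inequality applied to (11) gives (2). ∎

### D. Proof of Theorem 3

Write $s_i=(T_{j_i}(\mathbf u_i),y^{(j_i)})$ and condition on $j_1,\dots,j_m$. Let $\hat\pi_j$ be the empirical frequency of component $j$, and let $e_j(g)$ be the error of $g$ on that component.

Apply Theorem 2 to the error sets of $\mathcal G$, with $S_i(\mathbf u)=(T_{j_i}(\mathbf u),y^{(j_i)})$, $b=0$ and $\lambda=t^2/2$. If $E$ is the error set of $g$, then $\mu(E_i)=e_{j_i}(g)$. Every $\mathbf z\in E_i$ satisfies

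$$
\gamma_g(s_i)\le\|T_{j_i}(\mathbf z)-T_{j_i}(\mathbf u_i)\|\le\sigma\|\mathbf z-\mathbf u_i\|,
$$

so $\operatorname{dist}(\mathbf u_i,E_i)\ge\gamma_g(s_i)/\sigma$. Dividing (2) by $\lambda m$ shows that, with probability at least $1-\delta/3$,

$$
\sum_j\hat\pi_je_j(g)\le\ell_\gamma(g)+\Delta\qquad\text{for all }g\in\mathcal G. \tag{12}
$$

Next apply Hoeffding's inequality and the multiplicative Chernoff bound to each of the $2^K$ sets $I$ of components. With probability at least $1-2\delta/3$, every $I$ satisfies

$$
\pi(I)\le\hat\pi(I)+\sqrt{\Gamma/2}
\qquad\text{and}\qquad
\pi(I)\le\hat\pi(I)+\sqrt{2\pi(I)\Gamma}.
$$

The second inequality implies $\pi(I)\le2\hat\pi(I)+2\Gamma$. Finally,

$$
\ell_{\exp}(g)=\int_0^1\pi(\{j:e_j(g)>r\})\,dr,
$$

and the same integral with $\hat\pi$ is the left side of (12). This proves (3) and (4). ∎

### E. Proof of Theorem 4

Let $C_2$ be the constant in (2). Choose

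$$
b=\min\Big\{1,\frac n{8C_2v}\Big\},\qquad\lambda=\frac{e^{-b}t^2}2\in\Big[\frac{t^2}6,\frac{t^2}2\Big].
$$

Apply Theorem 2 to the $n$ samples as in Appendix D. A sample with margin at least $\gamma$ contributes zero to the sum on the right of (2), and any other sample contributes at most $\lambda$.

Let $p$ be the error, on the component, of a classifier as in the statement. Dividing (2) by $\lambda n$ gives

$$
\frac{\varphi(p)}\lambda\le\frac12+\frac{C_2vb}n+\frac{6C_2v\log\big(e+t^2\sqrt{n/v}\big)+6\log(1/\delta)}{t^2n}.
$$

The second term is at most $1/8$ by the choice of $b$. The third is at most $1/8$ by the assumption on $n$ and by (6), used with $a=t^2n/v$ and $\epsilon=1/2$. Hence

$$
e^{b\lambda}p\le1+(e^{b\lambda}-1)p\le e^{3b\lambda/4}.
$$

Thus $p\le e^{-b\lambda/4}\le e^{-bt^2/24}$. ∎

### F. Proof of Theorem 5

*Part 1.* Let $N=2^v$, and let $\mathcal G$ consist of the classifiers $g_l(\mathbf x)=\operatorname{sign}(\mathbf x)_l$, $l=1,\dots,N$. Its VC dimension is at most $v$.

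Define $Q_l$ as follows. Draw a fair label $y=\pm1$ and $\mathbf u\sim\mu$. Set $\mathbf x=\sigma\mathbf u$, except that $(\mathbf x)_l=y(\gamma+\sigma|(\mathbf u)_l|)$. Let $P_l$ give weight $6\epsilon$ to $Q_l$, and the remaining weight to the sample $((\gamma,\dots,\gamma),+1)$. Then $P_l$ is a $(3,\sigma)$-mixture, and $g_l$ has margin at least $\gamma$ on it almost surely.

Let $Q_0$ be the law under which $\mathbf x=\sigma\mathbf u$ is independent of the fair label. With $z_l=y(\mathbf x)_l/\sigma$,

$$
\frac{dQ_l}{dQ_0}=2e^{tz_l-t^2/2}\,\mathbf 1\{z_l\ge t\}.
$$

Under $Q_0$ these ratios are independent for different $l$. Each has mean $1$ and second moment at most $4e^{t^2}\le e^{1.35t^2}$.

Choose $l$ uniformly at random. For $n\le v/(4t^2)$, the density of $N^{-1}\sum_lQ_l^{\otimes n}$ with respect to $Q_0^{\otimes n}$ has variance at most

$$
2^{-v}e^{1.35t^2n}\le e^{-v/3}\le\frac1{16},
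$$

since $v\ge32$. The two laws are therefore within total variation distance $1/8$. Under $Q_0^{\otimes n}$, any prediction of the last label from the remaining data fails with probability $1/2$. Under the mixture it thus fails with probability at least $3/8$.

By Markov's inequality, with probability at least $1/2$ no more than $12\epsilon m$ training samples come from $Q_l$. Independently, the test sample comes from $Q_l$ with probability $6\epsilon$. The other samples carry no information about $l$. Since $12\epsilon m+1\le v/(4t^2)$, the error averaged over $l$ is at least

$$
\tfrac12\cdot6\epsilon\cdot\tfrac38>\epsilon .
$$

*Part 2.* Let $\mathbf X$ be the $m\times N$ matrix with rows $y_i\mathbf x_i^T/\sigma$. Its entries are independent standard Gaussians. Its smallest singular value is at least $\sqrt N-\sqrt m-r$ with probability at least $1-e^{-r^2/2}$ [33]. Taking $r=\sqrt N/4$ and using $m\le N/16$ makes this at least $\sqrt N/2$.

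The minimum norm solution of $\mathbf X\mathbf w=(1,\dots,1)^T$ then has $\|\mathbf w\|\le2\sqrt{m/N}\le1/t$. The classifier $\operatorname{sign}\langle\mathbf w,\mathbf x\rangle$ has margin $\sigma/\|\mathbf w\|\ge\gamma$ on every training sample.

*Part 3.* By Bernstein's inequality and a union bound, with probability at least $1/2$ we have

$$
\big|\|\mathbf x_i\|^2-\sigma^2N\big|\le\sigma^2N/8,\qquad|\langle\mathbf x_i,\mathbf x_l\rangle|\le\sigma^2N/8\quad(i\ne l).
$$

Take $f(\mathbf x)=\sum_ly_l\big(\langle\mathbf x_l,\mathbf x\rangle-\sigma^2N/2\big)_+$. Moving $\mathbf x_i$ by at most $\sigma\sqrt N/3$ changes each inner product by less than $3\sigma^2N/8$. Throughout this ball only the $i$-th unit is active, so $\operatorname{sign}f=y_i$ there. ∎

### G. Proof of Corollary 3

Let $v$ be the VC dimension of $\mathcal G$. It is at least $1$, and we may assume that it is finite. Fix a finite $1/8$-net of the sphere, and let $T(\mathbf z)$ be the first net point nearest to $\mathbf z/\|\mathbf z\|$, with $T(\mathbf 0)$ any net point. The sets

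$$
\{\mathbf z:g(T(\mathbf z))=y\},\qquad g\in\mathcal G,\ y=\pm1,
$$

form a finite family $\mathcal E$ of Borel sets with VC dimension at most $2v+1$.

Given $\mathbf u\ne\mathbf 0$, choose $g$ from the hypothesis for $\mathbf w=\mathbf u/\|\mathbf u\|$ and the net points with $|\langle\mathbf w,\mathbf x\rangle|\ge1/2$. If $\|\mathbf z-\mathbf u\|\le\|\mathbf u\|/2$, then

$$
\langle\mathbf w,T(\mathbf z)\rangle\ge\sqrt3/2-1/8>1/2 .
$$

So $g\circ T=1$ on that ball. Likewise, $g\circ T=-1$ on the ball of the same radius about $-\mathbf u$. One of the two level sets of $g\circ T$ has measure at least $1/2$. Hence $\mathbf u$ or $-\mathbf u$ is at distance at least $\|\mathbf u\|/2$ from a set in $\mathcal E$ of measure at least $1/2$.

We have $\mu(\|\mathbf u\|\ge\sqrt N/2)\ge1/2$. By symmetry, with probability at least $1/4$ a Gaussian vector is at distance at least $\sqrt N/4$ from such a set. Theorem 2 with $m=1$, $b=0$, $\lambda=N/32$ and $\delta=1/5$ then gives

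$$
N/64\le Cv\log(e+N)+\log5 .
$$

Since $v\ge1$, this implies $v\ge cN/\log N$. ∎
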